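# A short proof, and a correction, of the comparison between two compact MILP formulations for the zero forcing number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Cerdeira and Requejo stated that their time-step model (TS) for the zero forcing number has a stronger linear relaxation than the big-M model of Brimkov, Fast and Hicks (BFH). As stated, this is false: on the star with three leaves, TS gives a bound of at most 1/2 and BFH gives 3/4. Their argument uses cumulative inequalities that the relaxation of TS does not imply. We show that the comparison holds on every graph once these inequalities are imposed. The proof is a single summation, with no induction or auxiliary lemma. We also settle the comparison for the unmodified model. Its bound is at least that of BFH if and only if no two leaves are at distance at most two, or the graph is a path on two or three vertices.

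**Keywords:** Graphs; zero forcing; mixed integer linear programming; linear relaxations; valid inequalities.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n\ge 2$ vertices, some of them colored. Whenever $v$ is the only uncolored neighbor of a colored vertex $u$, we may color $v$, and $u$ is said to *force* $v$. The *zero forcing number* $Z(G)$ is the least number of initially colored vertices from which the whole graph can be colored.

This parameter was defined in [2]. Brimkov et al. [5] modeled it by a compact mixed integer linear program (MILP) with big-M constraints, called BFH. Agra et al. [1] proposed a compact model with time-indexed variables, called TS. Their main theoretical result [1, Proposition 3.4] asserts that TS is stronger than BFH. This means that a natural linear map, which preserves the objective value, sends the linear relaxation of TS into that of BFH, and that the TS bound is strictly larger on some graph. Cameron and Pulaj [6] repeat the assertion. The only proof we know is the one in [1], which rests on an inequality between weighted sums proved by induction [1, Lemma 7.1].

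The assertion cannot be proved in its published form, because both the inclusion and the inequality between the bounds have counterexamples. The error is item (v) of the proof in [1]. That inequality holds for the integer solutions of TS but not for all fractional ones. In this paper we prove two statements in its place.

* With the missing inequalities imposed, which changes neither the integer solutions nor the number of variables and constraints, the full assertion holds (Proposition 3.2). This is what the argument of [1] actually supports, and we give a much shorter proof of it.
* For TS as published, we determine the graphs on which its bound is larger than, equal to, or smaller than that of BFH (Proposition 4.4).

Summing time-indexed inequalities to obtain an aggregated precedence constraint is a standard device in project scheduling; see Christofides et al. [7] and Artigues [3]. Our proof adapts it to a precedence that applies only when an arc is selected. Our counterexample uses fractional values that double at each time-step. Blocki and Zhou [4] used a similar device for a relaxation of graph pebbling.

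Section 2 recalls the two models. Section 3 contains the corrected statement and its short proof. Section 4 treats the unmodified model, and Section 5 concludes.

## 2 Related integer programming models

As in [1], put $k=n-1$ and $T=\{1,\dots,k\}$. Write $N(u)$ for the neighborhood of $u$, and let
$$R=\{(u,v,w): u\in V,\ v\in N(u),\ w\in (N(u)\cup\{u\})\setminus\{v\}\}.$$
Thus $(u,v,w)\in R$ means that $w$ has to be colored before $u$ can force $v$. No isolated vertex occurs in a triple of $R$. We display only the linear relaxations. The models themselves require all variables to be integer.

In model BFH, $s_v$ records whether $v$ is initially colored, $\tau_v$ is the time-step at which $v$ is colored, and $y_{uv}$ records whether $u$ forces its neighbor $v$. It minimizes $\sum_{v}s_v$ subject to

$$s_v+\sum_{u\in N(v)}y_{uv}=1\qquad \forall v\in V, \tag{2.1}$$

$$\tau_w-\tau_v+(k+1)y_{uv}\le k\qquad \forall (u,v,w)\in R, \tag{2.2}$$

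$$0\le s\le 1,\qquad 0\le y\le 1,\qquad 0\le\tau\le k. \tag{2.3}$$

In model TS, $x_v^t$ records whether $v$ is colored by time-step $t\in T\cup\{0\}$, and $y_{uv}^t$ records whether $u$ forces $v$ at time-step $t\in T$. It minimizes $\sum_v x_v^0$ subject to

$$x_v^0+\sum_{t\in T}\sum_{u\in N(v)}y_{uv}^t=1\qquad \forall v\in V, \tag{2.4}$$

$$y_{uv}^t\le x_w^{t-1}\qquad \forall (u,v,w)\in R,\ t\in T, \tag{2.5}$$

$$x_v^t=x_v^{t-1}+\sum_{u\in N(v)}y_{uv}^t\qquad \forall v\in V,\ t\in T, \tag{2.6}$$

with all variables in $[0,1]$. The map used in [1] to compare the models is

$$s_v=x_v^0,\qquad \tau_v=\sum_{t\in T}t\,(x_v^t-x_v^{t-1}),\qquad y_{uv}=\sum_{t\in T}y_{uv}^t. \tag{2.7}$$

We write $z_M$ for the optimal value of the linear relaxation of model $M$, and $i$ for the number of isolated vertices of $G$.

**Remark 2.1.** Equations (2.4) and (2.6) give

$$1-x_v^t=\sum_{\ell>t}\sum_{u\in N(v)}y_{uv}^\ell\qquad (t=0,\dots,k). \tag{2.8}$$

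In particular $x_v^k=1$, so collecting terms in (2.7) gives

$$\tau_v=k-\sum_{t=0}^{k-1}x_v^t. \tag{2.9}$$

**Remark 2.2.** If $G$ has an edge, then $z_{TS}>i$. Indeed, (2.4) gives $x_v^0=1$ at each isolated vertex. If $x^0$ vanished at all other vertices, then by (2.5) and (2.6) so would $x^1,\dots,x^k$, contradicting $x_v^k=1$.

## 3 A cumulative time-step formulation

Let CTS be the model obtained from TS by replacing (2.5) with the stronger inequalities

$$\sum_{\ell\le t}y_{uv}^\ell\le x_w^{t-1}\qquad \forall (u,v,w)\in R,\ t\in T. \tag{3.1}$$

These inequalities come from [1]. The case $w=u$ is item (v) in the proof of Proposition 3.4 there. All of them follow, by dropping nonnegative terms, from the valid inequalities [1, (4.1)–(4.2)], which that paper introduces afterwards as an optional strengthening.

**Remark 3.1.** Models TS and CTS have the same integer solutions. In an integer solution of TS, the left side of (3.1) is 0 or 1 by (2.4). If it is 1, then $y_{uv}^\ell=1$ for some $\ell\le t$, and so $x_w^{t-1}\ge x_w^{\ell-1}=1$.

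**Proposition 3.2.** *Model CTS is stronger than model BFH. That is, for every graph, the map (2.7) sends the linear relaxation of CTS into that of BFH, so $z_{CTS}\ge z_{BFH}$. The inequality is strict on every graph of minimum degree at least two.*

*Proof.* Constraints (2.1) and (2.3) are immediate from (2.4), (2.9) and the bounds on the variables. To obtain (2.2), fix $(u,v,w)\in R$ and put $x_w^{-1}=0$. For each $t=0,\dots,k$, (3.1) and (2.8) give
$$y_{uv}=\sum_{\ell\le t}y_{uv}^\ell+\sum_{\ell>t}y_{uv}^\ell\ \le\ x_w^{t-1}+(1-x_v^t).$$
By (2.9) and $x_v^k=1$, the sum of these $k+1$ inequalities is
$$(k+1)\,y_{uv}\le (k-\tau_w)+\tau_v,$$
which is (2.2).

If all degrees are at least two, then $s=0$, $\tau=0$, $y_{uv}=1/\deg v$ satisfies (2.1)–(2.3), because $(k+1)/2\le k$. Hence $z_{BFH}=0<z_{TS}\le z_{CTS}$ by Remark 2.2. □

The inequality being summed has a direct meaning. If $u$ forces $v$, then at every time-step either $w$ was colored earlier or $v$ is still uncolored.

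Since [1, (4.1)–(4.2)] imply (3.1), the proposition also holds for the model strengthened by those inequalities.

## 4 Relation between the unmodified model TS and model BFH

This section is not needed for Proposition 3.2. It shows that the published statement requires a correction, and determines what remains true without one.

### 4.1 A counterexample

For each non-isolated vertex $v$, fix a neighbor $p(v)$.

**Proposition 4.1.** *Every graph satisfies $z_{TS}\le i+(n-i)/2^{n-1}$. If $n\ge3$ and $G$ has an edge, then (2.7) does not send the linear relaxation of TS into that of BFH.*

*Proof.* For isolated $v$, set $x_v^t=1$ for all $t$. For every other $v$, set
$$x_v^t=2^{t-k}\quad(t=0,\dots,k),\qquad y_{p(v)v}^t=2^{t-1-k}\quad (t\in T),$$
and set the remaining $y$ variables to zero. Constraints (2.5) and (2.6) hold by inspection, and (2.4) follows from (2.6) and $x_v^k=1$. The objective value is $i+(n-i)2^{-k}$.

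In the image of this point, all non-isolated vertices have the same value of $\tau$, and $y_{p(v)v}=1-2^{-k}$. Constraint (2.2) for the triple $(p(v),v,p(v))$ therefore reads $(k+1)(1-2^{-k})\le k$. This is equivalent to $2^k\le k+1$, which is false for $k\ge2$. □

A *leaf* is a vertex of degree one. Call two distinct leaves *twins* if they are adjacent or have a common neighbor. Equivalently, leaves $a$ and $b$ are twins when $(p(a),a,b)\in R$. Let $q$ be the number of leaves that have a twin.

**Proposition 4.2.** *Every graph satisfies $z_{BFH}=i+q/n$.*

*Proof.* Consider a solution of (2.1)–(2.3), and recall that $k+1=n$. By (2.1), $s_v=1$ at each isolated vertex and $y_{p(a)a}=1-s_a$ at each leaf $a$. For twins $a,b$, adding (2.2) for $(p(a),a,b)$ and $(p(b),b,a)$ gives $n(2-s_a-s_b)\le 2(n-1)$, that is,

$$s_a+s_b\ge 2/n. \tag{4.1}$$

The $q$ leaves with a twin split into classes of at least two pairwise twins. Each class consists of the ends of an isolated edge or of all leaves adjacent to one vertex. Averaging (4.1) over the pairs in a class shows that the mean of $s$ on that class is at least $1/n$. Thus $z_{BFH}\ge i+q/n$.

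For the reverse inequality, define a solution of value $i+q/n$ as follows.

* Put $s_v=1$ at isolated vertices, $s_v=1/n$ at leaves with a twin, and $s_v=0$ elsewhere.
* Put $\tau_v=1$ at leaves without a twin, and $\tau_v=0$ elsewhere.
* Put $y_{uv}=(1-s_v)/\deg v$ for $u\in N(v)$.

Constraints (2.1) and (2.3) hold. To check (2.2), take $(u,v,w)\in R$.

If $v$ is a leaf, then $w$ is either a twin of $v$ or not a leaf, so $\tau_w=0$. The left side of (2.2) is then $n(1-s_v)-\tau_v=n-1$, whether or not $v$ has a twin.

If $\deg v\ge 2$, the left side is at most $\tau_w+n/2$, which is at most $n-1$ when $n\ge4$. Otherwise $n=3$ and $G$ is a path or a triangle, so $\tau=0$ and the constraint again holds. □

**Remark 4.3.** For the star $K_{1,3}$, Propositions 4.1 and 4.2 give
$$z_{TS}\le \tfrac12<\tfrac34=z_{BFH}.$$
Hence [1, Proposition 3.4] is false, and no other objective-preserving map in place of (2.7) can repair it. For the stars $K_{1,n-1}$, $z_{TS}$ tends to 0 while $z_{BFH}$ tends to 1.

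### 4.2 Comparison of the bounds on all graphs

On an edgeless graph both bounds equal $n$. The next result covers all other graphs. Here $P_n$ is the path on $n$ vertices.

**Proposition 4.4.** *Let $G$ have at least one edge.*

1. *If $G$ has no twin leaves, or $G=P_3$, then $z_{TS}>z_{BFH}$.*
2. *If $G=P_2$, then $z_{TS}=z_{BFH}$.*
3. *In every other case, $z_{TS}<z_{BFH}$.*

*Proof.* If $q=0$, then $z_{BFH}=i<z_{TS}$ by Proposition 4.2 and Remark 2.2.

Let $G=P_3$, with leaves $a,b$ and center $c$, so that $z_{BFH}=2/3$. For a solution of the relaxation of TS, put $\sigma=x_a^0+x_b^0$. Constraints (2.5) and (2.6) give
$$1=x_a^2\le x_a^1+x_b^1\le\min\{2\sigma,\ \sigma+2x_c^0\}.$$
The objective value is therefore $\tfrac12\sigma+\tfrac12(\sigma+2x_c^0)\ge\tfrac34>\tfrac23$.

If $G=P_2$, then $T=\{1\}$, so TS and CTS coincide. Propositions 4.2, 3.2 and 4.1 give $1=z_{BFH}\le z_{TS}\le1$.

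In the remaining cases $q\ge2$ and $n\ge3$. By Propositions 4.1 and 4.2, it suffices to show that $(n-i)/2^{n-1}<q/n$.

* If $n\ge5$, this follows from $n^2<2^n$.
* If $n=4$ and $i\ge1$, it follows from $3/8<2/4$.
* If $n=4$ and $i=0$, then $G$ is $K_{1,3}$ or two disjoint edges. So $q\ge3$, and $4/8<3/4$.
* If $n=3$, then $G$ is an edge together with an isolated vertex, and $2/4<2/3$. □

The path $P_4$, which [1] uses as its example of strict improvement, falls under the first case.

## 5 Conclusions

With its forcing constraints written in cumulative form, the time-step model is stronger than BFH, because each big-M constraint is a sum of $k+1$ elementary inequalities. Without that change the claim of [1] fails. The inclusion under (2.7) is false for every graph with an edge and at least three vertices. The inequality $z_{TS}\ge z_{BFH}$ holds exactly for $P_2$, $P_3$ and the graphs without twin leaves. These findings concern only the linear relaxations and do not affect the correctness of TS as an integer model.
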